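# Counting the possible ancestors in mixture trees

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The mixture tree of Chen and Lindsay (2006) estimates ancestral sequences by nonparametric maximum likelihood, and the estimates need not occur in the sample. This article asks how many sequences can be estimated as ancestors of $D$ given sequences when the sample frequencies vary. For binary sequences of any length, and mutation probabilities up to $p<1/2$, there are at most $D^{\alpha}$, where $\alpha=\log 2/\log(2-2p)$. Some sets of sequences attain this bound up to a power of $\log D$. We also determine the exact exponent, by a one-site variational formula, for every positive substitution matrix under which each letter is its own unique most likely ancestor. For symmetric substitution, the same exponent gives a sharp inequality for the modes of an ancestral mixture, and bounds the size of a computable grid on which the gradient check is exact.

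*Some key words:* Ancestral mixture model; Gradient function; Hypercontractivity; Modality; Nonparametric maximum likelihood.

## 1. INTRODUCTION

In the ancestral mixture model, an observed sequence is a copy of an unknown ancestor in which each site has mutated independently with probability $p$. Chen and Lindsay (2006) build a tree by following the nonparametric maximum likelihood estimator (NPMLE) of the distribution of ancestors as $p$ increases. To verify that a fit is the NPMLE, one must check a gradient inequality at all $2^L$ sequences of length $L$. They regard this as infeasible for large $L$, and check only the observed sequences and the fitted ancestors.

This raises a question about the estimator itself. Given $D$ distinct sequences, how many sequences can it ever propose as ancestors? We let the frequencies vary, so that the count covers every bootstrap resample as well as the original sample.

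The answer does not depend on $L$. Up to time $\eta=-\log(1-2p)$ there are at most $D^{\alpha}$ possible ancestors, where

$$
\alpha=\frac{\log 2}{\log(2-2p)}=\frac{\log 2}{\log(1+e^{-\eta})},
$$

and no smaller exponent is valid. For $p=0.1,0.2,0.3$ and $0.4$, the exponent is about $1.18,1.47,2.06$ and $3.80$. We obtain it from a formula that also covers larger alphabets and unequal substitution rates, subject to condition (1) below.

Earlier bounds concern a single fit. There is always an NPMLE with at most $D$ support points (Lindsay, 1995), and Han, Shen and Wu (2026) give much smaller bounds for normal mixtures fitted to random samples. Améndola, Engström and Haase (2020) study the number of modes of one normal mixture. None of these results limits how far the support moves as the frequencies change. For normal kernels, known methods find approximate modes in quasi-polynomial time (Lee et al., 2021; Luo, Musco and Widdershoven, 2023). De, Saks and Tang (2016) learn a correctly specified finite ancestral mixture in polynomial time for fixed $p$, without using its likelihood.

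Two combinatorial ideas are closer to ours. In parsimony analysis, candidate ancestors are taken from the median network (Buneman, 1971; Bandelt et al., 1995), whose size has no polynomial bound in $D$. Marx (2008) enumerates nearby majority strings using fractional covers and an entropy inequality. Our upper bound shares his starting point, that a majority string must be well covered by the data. Its proof combines the weighted majority method of Littlestone and Warmuth (1994) with the information projection of Csiszár (1975). Our lower bound is a random coding argument in the style of Wyner (1975).

The article is arranged as follows. Section 2 defines the possible ancestors, and section 3 counts them. Section 4 treats symmetric substitution and the modality of the model. Section 5 bounds the cost of the gradient check. Section 6 returns to the mitochondrial data analysed by Chen and Lindsay.

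## 2. THE MODEL AND ITS POSSIBLE ANCESTORS

### 2.1 Mutation kernels

Let $\Omega=\{0,\ldots,q-1\}^L$, where $q\ge2$. An ancestral letter $a$ is observed as $b$ with probability $P(b|a)$. We assume throughout that

$$
0<P(b|a)<P(b|b)\qquad(a\ne b).\tag{1}
$$

The mutation kernel is $\kappa(y|\mu)=\prod_sP(y_s|\mu_s)$, and the mixture density is $f_Q(y)=\sum_\mu Q(\mu)\kappa(y|\mu)$. We also use the normalized kernels

$$
\rho(b|a)=\frac{P(b|a)}{P(b|b)},\qquad \rho(y|\mu)=\frac{\kappa(y|\mu)}{\kappa(y|y)}=\prod_s\rho(y_s|\mu_s)\le1 .
$$

In the *symmetric model*, $P(a|a)=\bar p=1-p$ and all other entries equal $p/(q-1)$, with $0<p<1-1/q$. Then $\rho(y|\mu)=\theta^{d(y,\mu)}$, where $d$ counts disagreements and $\theta=p/\{(q-1)\bar p\}<1$. The model of Chen and Lindsay is the case $q=2$.

### 2.2 Possible ancestors

Let $Y=\{y_1,\ldots,y_D\}\subset\Omega$ have frequencies $n_i\ge0$, with total $n>0$. The log-likelihood is $\ell(Q)=\sum_in_i\log f_Q(y_i)$, and the gradient function is

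$$
\Delta_Q(\nu)=\sum_in_i\left\{\frac{\kappa(y_i|\nu)}{f_Q(y_i)}-1\right\}.
$$

A distribution $Q$ is an NPMLE if and only if $\Delta_Q\le0$ on $\Omega$, and then $\Delta_Q=0$ on its support (Lindsay, 1995). Since $\log x\le x-1$, we also have $\ell(Q')-\ell(Q)\le\sum_\nu Q'(\nu)\Delta_Q(\nu)$. Hence the point mass $\delta_\mu$ is the unique NPMLE if its gradient is negative at every $\nu\ne\mu$.

Call $\mu$ a *possible ancestor* of $Y$ if it is a support point of an NPMLE for some real frequencies. Write $\mathcal A(Y)$ for the set of possible ancestors. Let $N(D)$ be the supremum of its size over all $L$ and all sets $Y$ of at most $D$ sequences.

**Lemma 1.** *The following are equivalent:*

*(a) $\mu\in\mathcal A(Y)$;*

*(b) $\mu$ maximizes $\nu\mapsto\sum_iw_i\kappa(y_i|\nu)$ for some nonnegative $w\ne0$;*

*(c) there is a probability vector $u$ such that*

$$
\sum_iu_i\frac{\kappa(y_i|\nu)}{\kappa(y_i|\mu)}\le1\qquad(\nu\in\Omega).\tag{2}
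$$

*In the symmetric model, $\mathcal A(Y)$ is nondecreasing in $p$.*

*Proof:* To pass from (a) to (b), take $w_i=n_i/f_Q(y_i)$. To pass from (b) to (c), take $u_i\propto w_i\kappa(y_i|\mu)$. Inequality (2) says that $\delta_\mu$ is an NPMLE for the frequencies $u$, which gives (a).

Increasing $p$ replaces $\theta$ by $\theta^t$ for some $t\in(0,1)$. Each ratio in (2) is then raised to the power $t$, and Jensen's inequality preserves (2). □

Two consequences of (2) will be enough for the upper bound. Let $\mathcal W_a$ be the compact convex set of distributions $W$ on the alphabet such that

$$
\sum_bW(b)\frac{P(b|a')}{P(b|a)}\le1\qquad\text{for every }a'.\tag{3}
$$

Let $u^{(s)}(b)=\sum_{i:y_{is}=b}u_i$. Taking $\nu$ in (2) to differ from $\mu$ at one site gives

$$
u^{(s)}\in\mathcal W_{\mu_s}\qquad(s=1,\ldots,L).\tag{4}
$$

Taking $\nu=y_i$ and keeping only the $i$th term gives

$$
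u_i\le\rho(y_i|\mu)\qquad(i=1,\ldots,D).\tag{5}
$$

### 2.3 A one-site exponent

For a nonnegative vector $v$, write $|v|=\sum_iv_i$. For a probability vector $u$, write $I(u\|v)=\sum_iu_i\log(u_i/v_i)$, with the usual conventions at zero. Jensen's inequality gives $I(u\|v)\ge-\log|v|$.

Given nonnegative masses $r=(r_b)$ on the alphabet, let $r\rho_a$ have entries $r_b\rho(b|a)$. Define

$$
F_a(r)=\max_{W\in\mathcal W_a}\exp\{-I(W\|r\rho_a)\}.
$$

This function is nondecreasing and homogeneous of degree one, so it is continuous at positive $r$. Since $\delta_a\in\mathcal W_a$, we have $r_a\le F_a(r)\le|r\rho_a|\le|r|$. The exponent of the model is

$$
\alpha=\inf\Big\{\beta>0:\ \sum_aF_a(r)^\beta\le1\text{ for every probability vector }r\Big\}.\tag{6}
$$

**Lemma 2.** *Under (1), $1\le\alpha<\infty$, and $\sum_aF_a(r)^\alpha\le|r|^\alpha$ for every $r\ge0$.*

*Proof:* The bound $F_a\ge r_a$ gives $\alpha\ge1$. Once $\alpha$ is finite, the last assertion follows from homogeneity and continuity in $\beta$.

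Put $\theta=\max_{a\ne b}\rho(b|a)<1$. Let $r$ be a probability vector with largest entry $r_c=1-t$. From $F_a\le|r\rho_a|$ we obtain

$$
F_c\le1-(1-\theta)t,\qquad F_a\le(1+\theta)/2\quad(a\ne c).
$$

If $a\ne c$ and $W\in\mathcal W_a$, then (3) with $a'=c$ gives $W(c)\le\theta$. Merging all letters other than $c$ and using the log-sum inequality,

$$
I(W\|r\rho_a)\ge I(W\|r)\ge-\log2+(1-\theta)\log(1/t).
$$

Thus $F_a\le2t^{1-\theta}$. With $\beta_0=1/(1-\theta)$ and $\beta\ge\beta_0$, the two bounds on $F_a$ give

$$
F_a^\beta\le2^{\beta_0}t\,\{(1+\theta)/2\}^{\beta-\beta_0}.
$$

For a sufficiently large $\beta$, not depending on $r$, this is at most $(1-\theta)t/q$. Then $\sum_aF_a^\beta\le1$. □

Next we show that this one-site quantity governs sequences of every length.

## 3. THE NUMBER OF POSSIBLE ANCESTORS

### 3.1 Weights on prefixes

Start with nonnegative weights $v=(v_1,\ldots,v_D)$ on $Y$. We attach a weight vector $v^\sigma$ to each word $\sigma$ of length at most $L$, giving $v$ to the empty word.

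Suppose $\sigma$ has length $s-1$, and put $r_b=\sum_{i:y_{is}=b}v_i^\sigma$. If $F_a(r)=0$, set $v^{\sigma a}=0$. Otherwise let $W^*$ attain the maximum defining $F_a(r)$, and set

$$
v_i^{\sigma a}=v_i^\sigma\,\frac{F_a(r)W^*(b)}{r_b},\qquad b=y_{is},\tag{7}
$$

where $0/0=0$. As $W^*$ vanishes wherever $r$ does, $|v^{\sigma a}|=F_a(r)$.

**Lemma 3.** *(a) For each $s\le L$, the sum of $|v^\sigma|^\alpha$ over words of length $s$ is at most $|v|^\alpha$.*

*(b) If a probability vector $u$ satisfies (4), then every prefix $\sigma$ of $\mu$, including $\mu$ itself, satisfies*

$$
\log|v^\sigma|\ge\sum_iu_i\log\frac{v_i\,\rho(y_i|\mu)}{u_i}.
$$

*Proof:* Lemma 2 gives $\sum_a|v^{\sigma a}|^\alpha\le|v^\sigma|^\alpha$, and (a) follows by induction.

For (b) we may assume $I(u\|v)<\infty$. Let $\sigma$ be a prefix of length $s-1$ with $I(u\|v^\sigma)<\infty$. Put $a=\mu_s$ and $W=u^{(s)}$. Then $r_b>0$ whenever $W(b)>0$, so $I(W\|r\rho_a)$ is finite and $F_a(r)>0$.

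The minimizer of relative entropy over a convex set satisfies the projection inequality (Csiszár, 1975, Theorem 2.2), which here reads

$$
I(W\|r\rho_a)\ge I(W\|W^*)+I(W^*\|r\rho_a)\qquad(W\in\mathcal W_a).
$$

Normalizing $r\rho_a$ changes both sides equally. It follows that $W^*(b)>0$ whenever $W(b)>0$, and that

$$
\sum_bW(b)\log\frac{F_a(r)W^*(b)}{r_b}\ge\sum_bW(b)\log\rho(b|a).
$$

By (7),

$$
I(u\|v^{\sigma a})\le I(u\|v^\sigma)-\sum_iu_i\log\rho(y_{is}|\mu_s).
$$

Since $\rho\le1$, induction gives $I(u\|v^\sigma)\le I(u\|v)-\sum_iu_i\log\rho(y_i|\mu)$ for every prefix. Finally, $\log|v^\sigma|\ge-I(u\|v^\sigma)$. □

### 3.2 The exact exponent

Our lower bounds use Bernstein's inequality in the following form. If $\bar\xi$ is the average of $m$ independent copies of a variable $\xi\in[0,B]$ with $E\xi\le1$, then

$$
\operatorname{pr}(|\bar\xi-E\xi|\ge\epsilon)\le2\exp\{-m\epsilon^2/(3B)\}\qquad(0<\epsilon\le1).\tag{8}
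$$

**Proposition 1.** *For every substitution matrix satisfying (1), with $\alpha$ given by (6),*

$$
N(D)\le D^\alpha\quad(D\ge1),\qquad\lim_{D\to\infty}\frac{\log N(D)}{\log D}=\alpha .
$$

*The limit is unchanged if we count only those $\mu$ for which $\delta_\mu$ is the unique NPMLE under some positive integer frequencies.*

*Proof:* Take $v=(1,\ldots,1)$. If $\mu\in\mathcal A(Y)$, then (4), (5) and Lemma 3(b) give $|v^\mu|\ge1$. By Lemma 3(a) there are at most $D^\alpha$ such sequences.

For the lower bound, fix $0<\beta<\alpha$. Some probability vector $r$ has $\sum_aF_a(r)^\beta>1$. By monotonicity and homogeneity, we may take all its entries positive. The point mass $\delta_a$ satisfies (3) strictly for $a'\ne a$. Mixing a little of it into the maximizer for $F_a(r)$, we obtain distributions $W_a$ and an $\epsilon>0$ such that

$$
\sum_bW_a(b)\frac{P(b|a')}{P(b|a)}\le1-3\epsilon\quad(a'\ne a),\qquad S=\sum_ae^{-\beta I_a}>1,\tag{9}
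$$

where $I_a=I(W_a\|r\rho_a)\ge0$.

Put $\pi_a=e^{-\beta I_a}/S$ and $R=\sum_a\pi_aI_a$. The entropy of $\pi$ is $H=\beta R+\log S$, so we can choose $\zeta>0$ with $H>\beta(R+3\zeta)$. Let $\mathcal C_L$ consist of the sequences in which the count of each letter $a$ is within one of $L\pi_a$. It has $e^{LH+o(L)}$ members.

Set $B=e^{L(R+\zeta)}$. For $\mu\in\mathcal C_L$, define $\omega_\mu(y)=\prod_sW_{\mu_s}(y_s)/r_{y_s}$ if this product is at most $B\rho(y|\mu)$, and $\omega_\mu(y)=0$ otherwise. For every $\nu\in\Omega$,

$$
\xi_{\mu\nu}(y)=\omega_\mu(y)\frac{\kappa(y|\nu)}{\kappa(y|\mu)}=\omega_\mu(y)\frac{\rho(y|\nu)}{\rho(y|\mu)}\in[0,B].
$$

Take expectations with the letters of $y$ drawn independently from $r$. Dropping the truncation and using (9) gives $E\xi_{\mu\nu}\le1-3\epsilon$ for $\nu\ne\mu$. On the other hand, $E\xi_{\mu\mu}$ is the probability, under the product of the $W_{\mu_s}$, that

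$$
\sum_s\log\frac{W_{\mu_s}(y_s)}{r_{y_s}\rho(y_s|\mu_s)}\le L(R+\zeta).
$$

The summands are independent and uniformly bounded, and their sum has mean $LR+O(1)$. By Chebyshev's inequality, $E\xi_{\mu\mu}\ge1-\epsilon$ for all $\mu\in\mathcal C_L$ when $L$ is large.

Now draw $m=\lceil e^{L(R+2\zeta)}\rceil$ independent sequences with letters from $r$. Apply (8) to the at most $q^{2L}$ pairs $(\mu,\nu)$. For large $L$, some draw satisfies

$$
\bar\xi_{\mu\nu}<1-2\epsilon<\bar\xi_{\mu\mu}\qquad(\mu\in\mathcal C_L,\ \nu\ne\mu).
$$

Let $Y$ be its set of distinct sequences. For a given $\mu\in\mathcal C_L$, give each occurrence of $y$ the frequency $\omega_\mu(y)$. The gradient of $\delta_\mu$ at $\nu\ne\mu$ is then $m(\bar\xi_{\mu\nu}-\bar\xi_{\mu\mu})<0$. These strict inequalities persist at nearby positive rational frequencies, which can be scaled to integers.

Finally, for large $D$ take $L=\lceil\log D/(R+3\zeta)\rceil$. Then $m\le D$, while $\mathcal C_L$ has at least $D^\beta$ members. □

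## 4. THE SYMMETRIC MODEL

### 4.1 A closed form for the exponent

In this section we solve the variational problem (6) for symmetric substitution.

**Proposition 2.** *In the symmetric model, $\alpha=\log q/\log(q\bar p)$.*

*Proof:* Write $\beta=\log q/\log(q\bar p)>1$. Condition (3) reduces to $W(b)\le\theta W(a)$ for all $b\ne a$.

We first compute $F_a(r)$ for positive $r$. Let $m_a$ be the unique solution of

$$
\log m_a=\log r_a+\theta\sum_{b\ne a}\log^+(r_b/m_a),
$$

so that $r_a\le m_a\le\max_br_b$. Put

$$
\lambda_{aa}=m_a/r_a,\qquad\lambda_{ab}=\theta\min(1,m_a/r_b)\quad(b\ne a).\tag{10}
$$

For $W\in\mathcal W_a$,

$$
\sum_bW(b)\log\frac{\lambda_{ab}}{\rho(b|a)}=\sum_{b\ne a}\{\theta W(a)-W(b)\}\log^+(r_b/m_a)\ge0 .
$$

Together with Jensen's inequality, this gives

$$
F_a(r')\le\sum_b\lambda_{ab}r'_b\qquad\text{for every positive }r'.\tag{11}
$$

The distribution $W(b)\propto\lambda_{ab}r_b$ lies in $\mathcal W_a$, and has $W(b)=\theta W(a)$ whenever $r_b>m_a$. It therefore gives equality in (11) at $r'=r$, and

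$$
F_a(r)=m_a+\theta\sum_{b\ne a}\min(r_b,m_a).
$$

We next bound the effect of increasing a largest entry $r_c$. By homogeneity, take $r_c=1$. Then $m_c=\lambda_{cc}=1$, and $\lambda_{ac}=\theta m_a$ for $a\ne c$. Since $\min(x,x')\ge xx'$ on $[0,1]^2$,

$$
m_aF_c\le m_a\Big(1+\theta\sum_{b\ne a}r_b\Big)\le F_a\le r_a+\theta\sum_{b\ne a}r_b\le F_c .
$$

Hence $z=\sum_a(F_a/F_c)^\beta$ lies in $[1,q]$, and $\lambda_{ac}\le\theta F_a/F_c$ for $a\ne c$.

Let $\Psi(r')$ be the $\ell_\beta$ norm, over $a$, of the right side of (11). It is a smooth upper bound for $\|F(r')\|_\beta$, with equality at $r$. Its partial derivative there is

$$
\partial_c\Psi(r)=\|F\|_\beta^{1-\beta}\sum_aF_a^{\beta-1}\lambda_{ac}\le\frac{1+\theta(z-1)}{z^{1-1/\beta}}\le1.\tag{12}
$$

For the last step, the denominator is concave in $z$ and the numerator is linear. Both equal $1$ at $z=1$, and both equal $1/\bar p$ at $z=q$.

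Now take any positive $r$, let $r^t$ have entries $\min(r_b,t)$, and put

$$
g(t)=\|F(r^t)\|_\beta-|r^t|\qquad(\min_br_b\le t\le\max_br_b).
$$

As $t$ increases, only largest entries of $r^t$ increase. By (12), applied at $r^t$, the continuous function $g$ has nonpositive upper right derivative. It is therefore nonincreasing. At $t=\min_br_b$, every $F_a$ equals $t/\bar p$, so $g(t)=q^{1/\beta}t/\bar p-qt=0$.

Thus $\|F(r)\|_\beta\le|r|$, and monotonicity extends this to $r$ with zero entries. This proves $\alpha\le\beta$. The uniform probability vector has $F_a=1/(q\bar p)$ for every $a$, which rules out any smaller exponent. □

### 4.2 Ancestors up to a given time

For the symmetric model the lower bound can be made more precise.

**Proposition 3.** *Fix $q$ and $p$ in the symmetric model. Over all frequencies and all mutation probabilities in $(0,p]$, a set of $D$ sequences of any common length has at most $D^\alpha$ possible ancestors, where $\alpha=\log q/\log(q\bar p)$. There is a constant $c>0$ such that $N(D)\ge c\,(D/\log^3D)^\alpha$ for all large $D$.*

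*Proof:* The upper bound follows from Propositions 1 and 2 and the nesting in Lemma 1.

For the lower bound, draw $X_1,\ldots,X_m$ independently and uniformly from $\Omega$. For $\phi:\Omega\to[1/2,1]$, define

$$
T\phi(\nu)=\sum_y\kappa(y|\nu)\phi(y),\qquad\hat T\phi(\nu)=\frac{q^L}{m}\sum_{j=1}^m\kappa(X_j|\nu)\phi(X_j).
$$

Then $E\hat T\phi=T\phi$, and (8) applies with $B=(q\bar p)^L$. If each $X_j$ receives a frequency proportional to $\phi(X_j)\kappa(X_j|\mu)$, then

$$
\Delta_{\delta_\mu}(\nu)\ \text{ has the sign of }\ \hat T\phi(\nu)-\hat T\phi(\mu).\tag{13}
$$

Take $\phi_\mu(y)=1-d(y,\mu)/(2L)$ and put $\gamma=1-qp/(q-1)>0$. Summing over sites gives

$$
T\phi_\mu(\mu)-T\phi_\mu(\nu)=\gamma\,d(\mu,\nu)/(2L).
$$

Apply (8) with $\epsilon=\gamma/(4L)$ to all pairs $(\mu,\nu)$. With $m=O(L^3B)$, some draw makes the gradient in (13) negative whenever $\nu\ne\mu$. All $q^L=B^\alpha$ sequences are then possible ancestors. Choosing the largest $L$ for which $m\le D$ completes the proof. □

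### 4.3 Modality

Call $x$ a *mode* of $f_Q$ if no change at one site increases $f_Q$. A single mutation kernel has height $\bar p^L$ at its mode. The exponent $\alpha$ describes how this height can be shared among several modes.

**Proposition 4.** *In the symmetric model, for every $L$ and every mixing distribution $Q$,*

$$
\sum_{x\text{ a mode of }f_Q}\left\{\frac{f_Q(x)}{\bar p^{\,L}}\right\}^{\alpha}\le1.\tag{14}
$$

*Equality holds when $Q$ is uniform on the sequences with prescribed letters at some set of sites. No smaller exponent is valid.*

*Proof:* Let $Y$ be the support of $Q$, and put $v_i=Q(y_i)$. By symmetry, $f_Q(x)/\bar p^L=\sum_iv_i\rho(y_i|x)$. At a mode $x$, the probability vector $u_i\propto v_i\rho(y_i|x)$ satisfies (4) with $\mu=x$. Lemma 3(b) gives $|v^x|\ge f_Q(x)/\bar p^L$, and Lemma 3(a) gives (14).

If $Q$ is uniform with $j$ unprescribed sites, there are $q^j$ modes, each of relative height $(q\bar p)^{-j}=q^{-j/\alpha}$. This proves the remaining assertions. □

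There is an equivalent form in terms of norms under the uniform distribution on $\Omega$. If $\phi\ge0$ and $M$ is the set of local maxima of $T\phi$, then

$$
\|1_M\,T\phi\|_\alpha\le\|\phi\|_1 .
$$

In particular, the local maxima above $t\|\phi\|_1$ have measure at most $t^{-\alpha}$. Without the factor $1_M$, a point mass shows that there is no bound from $L^1$ to any $L^\beta$, $\beta>1$, that is uniform in the sequence length. The unrestricted tail is the subject of the convolution conjecture of Talagrand (1989), where the relevant order is only $1/(t\sqrt{\log t})$; see Chen (2025) and Lu, Guo and Fang (2026) for recent work.

## 5. THE GRADIENT CHECK

### 5.1 An exact grid

The proof of Proposition 1 also constructs a grid, which need be computed only once for a tree and all its resamples.

**Proposition 5.** *Fix $q$ and $p$ in the symmetric model. From $Y$ alone one can compute a set $G$ of at most $D^\alpha$ sequences, using $O(LD^{\alpha+1})$ arithmetic operations, logarithms and exponentials. For all frequencies and all mutation probabilities in $(0,p]$, this set contains the support of every NPMLE and every global maximizer of $\Delta_Q$, for every $Q$.*

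*Proof:* Start from $v=(1,\ldots,1)$. Extend prefixes one site at a time, discarding $\sigma$ whenever $|v^\sigma|<1$. Let $G$ consist of the surviving words of length $L$. By Lemmas 1 and 3(b), no required sequence is discarded. By Lemma 3(a), at most $D^\alpha$ prefixes survive at each length.

If $r_a=0$, then $F_a(r)=0$. Otherwise the multipliers in (7) are those in (10), with absent letters omitted. The equation for $\log m_a$ is piecewise linear with at most $q$ pieces, so each extension costs $O(D)$. □

Exact real arithmetic is not needed. If each updated weight is rounded upward with relative error at most $1/L$, Lemma 3(b) is unaffected and Lemma 3(a) loses only a factor $e^\alpha$. For rational $p$, one can therefore decide whether a given point mass is an NPMLE in time $D^{\alpha+1}\operatorname{poly}(L,\log n)$.

### 5.2 A conditional lower bound

We next show that this exponent is within one of the best possible, under a standard complexity assumption. The randomized strong exponential time hypothesis states that no $\tau<1$ permits bounded-error algorithms for $k$-SAT on $V$ variables in time $2^{\tau V}\operatorname{poly}(V)$ for every fixed $k$ (Impagliazzo and Paturi, 2001).

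**Proposition 6.** *Fix $q$ and a rational $p$ in the symmetric model, and let $\beta<\alpha$. Under the randomized strong exponential time hypothesis, no bounded-error algorithm decides in time $D^\beta\operatorname{poly}(L,\log n)$ whether a given point mass is an NPMLE for given sequences and integer frequencies.*

*Proof:* We may assume $\beta\ge1$. Choose $j$ so large that $j'=\lfloor j\log_2q\rfloor$ satisfies

$$
\tau=\frac{\beta\,j\log_2q}{\alpha\,j'}<1 .
$$

Fix a map from blocks of $j$ letters onto blocks of $j'$ bits. Given a $k$-SAT formula with $V$ variables and $J=O(V^k)$ clauses, put $L=j\lceil V/j'\rceil+1$. The first $L-1$ sites of a sequence encode an assignment. Define

$$
h(\nu)=\begin{cases}\text{the number of satisfied clauses},&\nu_L\ne0,\\ J-\tfrac12-d(\nu,\mathbf 0),&\nu_L=0.\end{cases}
$$

If the formula is satisfiable, then $h(\nu)=h(\mathbf 0)+1/2$ for some $\nu$. Otherwise $h(\nu)\le h(\mathbf 0)-1/2$ for all $\nu\ne\mathbf 0$.

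The function $h$ is a sum of $O(J+L)$ bounded functions, each depending on at most $jk+1$ sites. The operator $T$ is a tensor power of an invertible matrix that fixes constants. Hence $T^{-1}h$ is a sum of the same kind. It can be evaluated in polynomial time, and $|T^{-1}h|\le C$ for a computable integer $C=\operatorname{poly}(V)$.

Put $\phi=3/4+T^{-1}h/(4C)$, so that $1/2\le\phi\le1$ and $T\phi=3/4+h/(4C)$. Draw uniform sequences as in Proposition 3. By (8), $m=O(C^2LB)$ draws give $|\hat T\phi-T\phi|<1/(16C)$ throughout $\Omega$ with probability at least $0.99$. Assign the frequencies used in (13), with $\mu=\mathbf 0$. After clearing denominators, they are integers with $\operatorname{poly}(V)$ digits.

On this event, $\delta_{\mathbf 0}$ is an NPMLE exactly when the formula is unsatisfiable. The supposed algorithm would decide this in time $B^\beta\operatorname{poly}(V)$. Since $B^\beta=q^{L\beta/\alpha}=O(2^{\tau V})$, and $\tau$ does not depend on $k$, the hypothesis is contradicted. □

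## 6. CASE STUDY

### 6.1 An ancestor outside the sample

The grid used by Chen and Lindsay can accept a fit that is not the NPMLE. Give the sequences $100$, $010$ and $001$ equal frequencies, and let $Q$ be their empirical distribution. By symmetry its gradient vanishes at all three, so their check is passed. However,

$$
\Delta_Q(000)=n\left(\frac{3\theta}{1+2\theta^2}-1\right)>0\qquad(1/3<p<1/2).
$$

In their EM algorithm, each component weights the three observations in the ratio $1:\theta^2:\theta^2$. Its majority vote is unchanged while $2\theta^2<1$. Thus, for $1/3<p<\sqrt2-1$, the algorithm stays at $Q$ and accepts it although it is not optimal.

### 6.2 The mitochondrial sequences

This cannot happen for the 14 lineages $a,\ldots,n$ of Griffiths and Tavaré (1994), as tabulated by Chen and Lindsay. In the binary model, (4) says that the sequences disagreeing with $\mu$ at any one site have $u$-weight at most $p<1/2$. Consequently, at any two sites, a possible ancestor agrees with some observed sequence. This is the condition that defines the median network.

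Code the data so that lineage $k$ is the zero sequence. The sets of lineages carrying a one at a variable site are

$$
\{a,b,e,f\},\ \{a,b\},\ \{b\},\ \{f\},\ \{c,g,h,i,j,l\},\ \{c\},\ \{g,h\},\ \{h\},\ \{i,j\},\ \{i\},\ \{d\},\ \{m\},\ \{n\}.
$$

Any two of these 13 sets are nested or disjoint. If $\mu\ne\mathbf 0$ is a possible ancestor, the sets belonging to its ones meet pairwise, so they form a chain with a smallest member. The two-site condition also forces a one at every site whose set contains that member. Hence the smallest member determines $\mu$, and there are at most 14 possible ancestors.

Every observed sequence is a possible ancestor, so $\mathcal A(Y)=Y$. For these data, checking the observed sequences is therefore an exact gradient check, for every $p\in(0,1/2)$ and all frequencies.

## 7. DISCUSSION

For a fixed substitution matrix satisfying (1), we have shown that the largest number of possible ancestors of $D$ sequences is $D^{\alpha+o(1)}$, with $\alpha$ determined at a single site. In the binary symmetric model $\alpha\sim e^\eta\log2$ as $\eta\to\infty$, so the exponent grows exponentially with the depth of the tree.

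Our lower bounds use different frequencies for different ancestors. We do not know whether a single tree, with fixed frequencies, can pass through nearly $D^\alpha$ ancestors. A factor of about $D$ also remains between the upper and lower bounds for the gradient check. Finally, it would be useful to evaluate (6) explicitly for nucleotide models with unequal transition and transversion rates.
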